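# When Directional Arc Consistency Can Emulate Linear Programming: A Characterization of Decomposable Global Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional arc consistency (DAC) is exact on Berge-acyclic decompositions of global cost functions, where it performs dynamic programming on a tree. We determine which lower bounds it can obtain on arbitrary decompositions of polynomial size.

Consider a polynomial-time cost function with polynomially bounded integer costs, and a lower bound on its minimum that depends on added unary costs and satisfies a mild monotonicity condition. Two conditions are necessary for DAC to obtain this bound, and sufficient for it to obtain the bound within any inverse polynomial additive error. First, the bound must be certified by a linear program of polynomial size. Second, a monotone circuit of polynomial size must separate the instances with positive bound from those with minimum zero. Our decomposition is binary, has rational costs, and maintains the bound throughout search, in every order of revisions. Adding 1 to the function removes the second condition. Up to this offset and the error, DAC on a suitable reformulation is therefore as strong as optimal soft arc consistency. For bounds that are exact after rounding and a single pass of DAC, the characterization also holds for costs written in binary.

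The results use the standard DAC algorithm, which extends only the cost it needs, without pruning against an upper bound. The decompositions are non-uniform and are not intended for practical use.

## 1. Introduction

Solvers for Cost Function Networks (CFNs) compute lower bounds by moving costs between small tables. A global cost function has too many variables to be stored as a table. It must either come with a dedicated algorithm or be decomposed into small cost functions, using extra variables. A decomposition needs no new code, but it may weaken the bound.

Allouche et al. [1] showed that DAC loses nothing on a Berge-acyclic decomposition. For polynomially DAG-filterable functions they use dedicated dynamic programs, and they leave necessary conditions for DAG-filterability open. Their cyclic decomposition of the grammar cost function propagated poorly in experiments. This raises the question of which global cost functions can be decomposed without loss at all. For hard constraints, Bessiere et al. [3] gave the answer: a propagator has a polynomial decomposition exactly when it has polynomial monotone circuits.

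In this paper, we answer the question for the lower bound computed by DAC. For polynomial-time cost functions with polynomially bounded costs, and up to a small additive error, DAC can maintain a bound on a polynomial decomposition exactly when two conditions hold. The bound must have a compact linear program, and its positivity must be detectable by a small monotone circuit. The same conditions are necessary for *every* algorithm that applies arc-level cost moves one after another. So, once decomposition is allowed, none of these algorithms is more expressive than DAC, which runs in linear time.

The second condition is needed only to lift the bound off zero, and it disappears when 1 is added to the function. For example, soft AllDifferent has no polynomial decomposition that is exact after rounding, while soft AllDifferent plus 1 has one. With the same offset and error, DAC can maintain the bound of Optimal Soft Arc Consistency (OSAC) [7] for a whole network. Without any offset, it handles the DAG-filterable functions built from $\min$ and $\oplus$. It also handles spanning arborescences, for which such filters have exponential size.

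The proof rests on one observation. A value that occurs in no intended solution may carry any cost. If it lies in the same block of a constraint as a useful value, its cost limits how much DAC takes from the useful one. Such values can evaluate a Boolean circuit and then dictate the amount of every cost move. The circuit we use solves a linear program. It remains to turn the solution into a short sequence of moves that never creates a negative cost.

Several ingredients have precedents. Průša and Werner [18] encode arbitrary linear programs in the relaxation behind OSAC. Their result concerns the optimum of that relaxation, whereas ours concerns what a fixed greedy rule computes. Rothvoss [19] discretizes real nonnegative factorizations. Temporary borrowing of weight appears in MaxSAT and circular resolution [14, 2], and small amounts enable large firings in continuous Petri nets [10]. Our nets resemble rate-independent reaction networks [6] and use standard dual-rail logic. Finally, our characterization is analogous to the theorem of Göös et al. [11] that reversible resolution is the intersection of resolution and unary Sherali–Adams.

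Section 2 gives the definitions and Section 3 states the characterization. Section 4 shows how to program DAC, and Section 5 constructs the program. Section 6 derives consequences, Section 7 compares them with DAG-filtering and Berge-acyclicity, and Section 8 concludes.

## 2. Background

### 2.1 Global cost functions and decompositions

A CFN is a sum of tables over variables with finite domains. It includes a unary table $W_z$ for each variable $z$ and a constant $W_\varnothing$. Costs are nonnegative rationals or $\infty$, and a value of infinite unary cost is *deleted*. We write $|N|$ for the description length of a network $N$.

An *Equivalence Preserving Transformation* (EPT) [8] moves cost between a value and the tuples of one table that contain it, or between $W_\varnothing$ and all entries of one table. It must leave every cost nonnegative. The cost of each complete assignment is unchanged, so $W_\varnothing$ is always a lower bound.

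Throughout, $f$ is a function of $x_1,\dots,x_n$ with values in $\{0,\dots,M\}$, where the integer $M\ge1$ stands for "forbidden". We assume that $X=\{x:f(x)<M\}$ is nonempty. Let $J$ be the set of pairs $(i,b)$ with $b$ in the domain of $x_i$, and let $m=|J|$. Let $|f|$ be $m+\lceil\log M\rceil$ plus the size of a smallest Boolean circuit for $f$.

Unary costs are vectors $u\in U=\{0,\dots,M\}^J$, and $\operatorname{supp}u\in\{0,1\}^J$ marks their nonzero entries. We put
$$u(x)=\sum_i u_{i,x_i},\qquad \operatorname{opt}(u)=\min\bigl(M,\ \min_x\,(f(x)+u(x))\bigr).$$

**Definition 1 (Decomposition [1]).** A *decomposition* of $f$ is a CFN on $x_1,\dots,x_n$ and extra variables such that, for every $x$, the least cost of an extension of $x$, capped at $M$, equals $f(x)$.

Sums inside the decomposition are not capped. We measure only its size, and do not require an algorithm that constructs it.

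### 2.2 Directional arc consistency

Let the variables of a binary CFN be ordered. We let costs flow towards later variables.

**Definition 2 (Revision [15]).** Let $y$ precede $z$. To *revise* $(y,z)$, compute
$$P(a)=\min_b\bigl(W_y(b)+W_{yz}(b,a)\bigr)$$
and delete the values $a$ with $P(a)=\infty$. Over the remaining values $a$, compute
$$E(b)=\max\bigl(0,\ \max_a\,(P(a)-W_{yz}(b,a))\bigr).$$
Move $E(b)$ from each value $b$ of $y$ into $W_{yz}$, move $P(a)$ from $W_{yz}$ to each value $a$ of $z$, and move $\min W_z$ to $W_\varnothing$.

The network is at a *fixpoint* if no revision changes it. This is DAC. A *sweep* visits the variables $z$ in order and revises all pairs $(y,z)$. It reaches a fixpoint with a linear number of arithmetic operations.

An *update* adds nonnegative integers or $\infty$ to the unary costs of $x_1,\dots,x_n$, and then moves the minimum of each of these tables to $W_\varnothing$. A *run* starts with an update of the initial network and propagates to a fixpoint, in any order of revisions. It may repeat these two steps any number of times, as along a branch of a search tree.

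**Definition 3.** Let $B:U\to\mathbb R$. A decomposition *reaches* $B$ if, for each $u\in U$, the update $u$ followed by one sweep gives $W_\varnothing\ge B(u)$. It *maintains* $B$ if $W_\varnothing\ge B(\min(u,M))$ at every fixpoint of every run, where $u$ is the total cost added so far.

### 2.3 Linear programs and monotone circuits

**Definition 4 (Target).** A *target* is a function $B\le\operatorname{opt}$ on $U$ such that $B(u)\le B(v)+\sum_i c_i$ whenever the $c_i$ are nonnegative integers and $u_{ib}\le v_{ib}+c_i$ for all $(i,b)$.

Examples are $\operatorname{opt}-\varepsilon$ for $\varepsilon\ge0$ and $\operatorname{opt}/\rho$ for $\rho\ge1$.

**Definition 5.** Let $\operatorname{lp}(B)$ be the least $r$ for which there are functions $V_1,\dots,V_r:X\to\mathbb R_{\ge0}$ such that, for each $u\in U$, the function $f+u-B(u)$ on $X$ is a nonnegative combination of the $V_k$.

Let $\operatorname{mon}(B)$ be the least number of gates of a monotone circuit that accepts $\operatorname{supp}u$ when $B(u)>0$ and rejects it when $\operatorname{opt}(u)=0$. Gates are binary AND and OR, and constants are allowed.

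The first quantity is Yannakakis's measure of the size of a linear program [22]. We use the connection as follows. Let $Q$ be a polyhedron with $r$ inequalities, in variables $\chi\in\mathbb R^J$, $t$ and possibly others. Suppose that its constraints include $t\ge0$, $\chi\ge0$ and $\sum_b\chi_{ib}=1$. Suppose also that each $x\in X$ has a point in $Q$ where $\chi$ is the indicator vector of $x$ and $t=f(x)$. Then
$$B_Q(u)=\min\bigl(M,\ \min_Q\,(t+u\cdot\chi)\bigr)$$
is a target. By duality, $\operatorname{lp}(B_Q)\le r+1$: take the slacks of the inequalities at these points, and the constant 1.

## 3. A Characterization of Decomposability

We first state the necessary conditions. They hold for tables of any arity and for any choice of EPTs.

**Theorem 1.** *Let $B$ be a target and $N$ a decomposition of $f$. Suppose that, for each $u\in U$, some sequence of EPTs on $N+u$ gives $W_\varnothing\ge B(u)$. Then $\operatorname{lp}(B)\le|N|+1$, and $\operatorname{mon}(B)$ is polynomial in $|N|$.*

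*Proof.* Fix an optimal extension $\hat x$ of each $x\in X$. After the EPTs, $f(x)+u(x)$ equals $W_\varnothing$ plus the table entries used by $\hat x$. So the functions "$\hat x$ uses this entry", together with the constant 1, satisfy Definition 5.

If $W_\varnothing>0$ initially, then $\operatorname{opt}$ is always positive and the constant circuit 1 suffices. Otherwise, keep the values and tuples of cost zero in $N+u$, and enforce ordinary arc consistency on them. Unrolling this computation gives a monotone circuit of polynomial size that reads $\operatorname{supp}u$ and accepts when a domain becomes empty. It rejects when $\operatorname{opt}(u)=0$.

If it rejects, every EPT leaves the surviving values and tuples at cost zero and leaves $W_\varnothing=0$, as in [7]. Indeed, an EPT that raised one of these costs would have to lower another of them. Hence $B(u)\le0$. ∎

Our main result is that DAC needs nothing more.

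**Theorem 2.** *Let $B$ be a target and $0<\delta\le1$. Then $f$ has a binary decomposition that maintains $B-\delta$ and has size polynomial in $|f|$, $M$, $1/\delta$, $\operatorname{lp}(B)$ and $\operatorname{mon}(B)$.*

For nearly exact bounds and a single sweep, the dependence on $M$ and $\delta$ can be made logarithmic.

**Theorem 3.** *Let $B=\operatorname{opt}-\varepsilon$ with $0\le\varepsilon\le1/2$, and let $0<\delta\le1/2$. Then $f$ has a binary decomposition that reaches $B-\delta$ and has size polynomial in $|f|$, $\log(1/\delta)$, $\operatorname{lp}(B)$ and $\operatorname{mon}(B)$.*

Since $\operatorname{opt}$ is an integer, an error below 1 disappears when the bound is rounded up.

**Corollary 1.** *For a family of cost functions with $|f|$ polynomial, the following are equivalent.*

1. *For each fixed $\varepsilon\in(0,1)$, there are polynomial decompositions that reach $\operatorname{opt}-\varepsilon$.*
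2. *For each fixed $\varepsilon\in(0,1)$, $\operatorname{lp}(\operatorname{opt}-\varepsilon)$ is polynomial, and $\operatorname{mon}(\operatorname{opt})$ is polynomial.*

*If $M$ is polynomial, "reach" may be replaced by "maintain".*

*Proof.* For $\varepsilon<1$ we have $\operatorname{mon}(\operatorname{opt}-\varepsilon)=\operatorname{mon}(\operatorname{opt})$. Apply Theorem 1 in one direction. In the other, apply Theorem 3 or Theorem 2 to $\operatorname{opt}-\varepsilon/2$ with $\delta=\varepsilon/2$. ∎

Sections 4 and 5 prove Theorems 2 and 3.

## 4. Programming Directional Arc Consistency

An *event* is a subset of $X$, identified with its indicator function. Events have names, and several names may denote the same set.

We first turn the cost of $f$ into unary costs. Put
$$f_0=\min(f,1),\qquad f_h=\min(f,2^h)-\min(f,2^{h-1})\quad(1\le h\le\lceil\log M\rceil).$$
Let $y_j$ range over the binary digits of all the $f_h$, and let $g_j$ be the weight of the digit $y_j$. Thus $f=\sum_jg_jy_j$. We take $y_0=f_0$ and $g_0=1$. The digits of $f_0,\dots,f_h$ add up to $\min(f,2^h)$, and their weights total at most $2^{h+1}$.

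We call the $x_i$ and $y_j$ *input variables*. Each pair of an input variable and a value defines an *input event*.

### 4.1 Nets

**Definition 6 (Net).** A *net* has finitely many *places*, each labelled by an event. The places are partitioned into an ordered list of *pools*, and the events in one pool are pairwise disjoint. The net also has a list of *transitions* $L\to R$. Here $L$ is a nonempty subset of one pool, $R$ is a nonempty set of places in later pools, and $\sum_{p\in L}p=\sum_{q\in R}q$ as functions on $X$.

There is an *input place* for each input event, with no incoming transition. There is an *output place* with event $X$ and no outgoing transition. Each of these is alone in its pool. Some places with the empty event are designated *control places*. They may initially hold any nonnegative rational amount, while all other places start at zero.

*Firing* $L\to R$ takes the least amount held by a place of $L$, removes it from every place of $L$, and sends it to every place of $R$. In an *execution*, transitions fire in any order, and sent amounts may be delayed, in which case they accumulate. The net is *quiescent* when nothing is in transit and no transition can fire a positive amount. The total received by the output place is the *output*.

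**Proposition 1.** *For every net there is a binary decomposition of $f$, of size polynomial in $|f|$ and the size of the net, with the following property. Every run in which no domain is emptied performs two executions of the net.*

*At a fixpoint, let $u$ be the total cost added, and let $c_i$ be the total that updates have moved from $x_i$ to $W_\varnothing$. Then both executions are quiescent. Each has received, in integer or infinite amounts, $u_{ib}-c_i$ on the input place of $x_i=b$ and $g_j$ on that of $y_j=1$. Moreover, $W_\varnothing$ is $\sum_ic_i$ plus the smaller of the two outputs.*

*In a sweep, each pool receives all its amounts before its transitions fire. These then fire once each, in the listed order.*

*Proof.* All binary tables will be hard constraints. The variables come in the following order.

1. The input variables, with unary cost $g_j$ on $y_j=1$.
2. For each input variable $v$, a variable $\tilde v$ with domain $D(v)\times\{0,1\}$, whose first coordinate is constrained to equal $v$.
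3. Two copies $\sigma=0,1$ of the net. A pool is a variable whose values are its places and a value *off*. The unary cost of a place is its amount. A transition $L\to R$ is a variable with domain $R\cup\{\mathit{off}\}$. The transitions of a pool come directly after it, in the listed order.
4. Two copies of a checker, described below.
5. A variable $z_*$ with domain $\{0,1\}$.

In copy $\sigma$ of the net we impose the following constraints.

- A transition $L\to R$ is not *off* iff the pool of $L$ takes a value in $L$.
- A transition takes the value $q$ iff the pool of $q$ takes the value $q$.
- The input pool of $v=b$ is not *off* iff $\tilde v=(b,\sigma)$.
- The output pool is not *off* iff $z_*=\sigma$.

The checker is a binary constraint network that evaluates a circuit for the digits. It has a variable $v'$ for each input variable $v$, allows every $x'$, and forces $y'=y(x')$. In copy $\sigma$, each of its variables gets an additional value *off*. This value is compatible with *off* in the rest of the copy, and is taken exactly when $z_*\ne\sigma$. Whenever an input pool of $v=b$ is not *off*, we require $v'\in\{b,\mathit{off}\}$ in both checkers.

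*This is a decomposition.* In any assignment of finite cost, the active checker forces $y=y(x)$, so the cost is at least $f(x)$. Conversely, let $x\in X$. Set $y=y(x)$, $\tilde v=(v,0)$ and $z_*=0$, and switch off everything in copy 1. In copy 0 of the net, give each variable the place whose event contains $x$, or *off* if there is none. Evaluate checker 0 on $x$. Definition 6 makes this assignment feasible. It uses no control place, so its cost is $f(x)$.

*Effect of revisions.* Outside the checkers, each constraint partitions its two domains into matched blocks and allows the pairs in matched blocks. By Definition 2, a revision subtracts from each block of the earlier variable its least unary cost, and adds this cost to every value of the matched block. The binary table remains hard.

We claim that *off* always has cost zero in the net. At a fixpoint, and initially, all finite unary costs of $\tilde v$ are zero. After an update, $v$ has a value $b_*$ of cost zero. So both $(b_*,0)$ and $(b_*,1)$ have cost zero until the next update. The block matched with *off* in an input pool contains at least one of them. For every other variable of the net, the block matched with its *off* contains the *off* of the earlier variable. The claim follows by induction on the revisions.

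Consequently, no cost goes from the $\tilde v$ or from the net directly to $W_\varnothing$. Revising a pool and one of its transitions fires the transition. Revising a transition and a later pool delivers what is in transit. Both copies receive the stated inputs. The output of copy $\sigma$ accumulates on $z_*=\sigma$, so the smaller output goes to $W_\varnothing$.

No cost or deletion enters a checker from the net, because every checker value is compatible with *off* in an input pool. The checkers have solutions for both values of $z_*$, so they do not affect its costs. The statement about sweeps follows from the order of the variables. ∎

### 4.2 Ledgers and strategies

A net moves costs only forwards and only greedily. We now show that it can nevertheless execute any efficient algorithm made of reversible cost moves.

**Definition 7 (Ledger).** A *ledger* is a list of events, including $X$ and the input events, and a list of *moves* $L\to R$. In a move, $L$ and $R$ are disjoint sets of at most two names each, and $\sum_{p\in L}p=\sum_{q\in R}q\le1$ on $X$. Either set may be empty.

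A *state* gives a nonnegative amount to each event. Applying a move with amount $\alpha$ subtracts $\alpha$ from each event of $L$ and adds it to each event of $R$. A negative $\alpha$ applies the move in reverse. The application is *legal* if the state stays nonnegative.

**Definition 8 (Strategy).** A *strategy* starts from the zero state and works in rounds. Its operations are to apply a legal move, to *load* part of the unused supply of an input event onto that event, and to *deliver* part of the amount held by $X$. The event $y_j=1$ has supply $g_j$.

- An *offline* strategy has one round. It is given $v\in U$ in binary, and $x_i=b$ has supply $v_{ib}$.
- An *online* strategy has rounds $0,1,\dots,mM$. In each round after round 0 it is given a pair $(i,b)$, whose supply grows by 1. No pair is given more than $M$ times.

A strategy has *size* $T$ if its ledger has at most $T$ events and moves, each round has at most $T$ operations, and all amounts are multiples of $2^{-T}$ of magnitude at most $2^T$. In addition, a circuit of size $T$ must compute the operations of each round from the data given so far.

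**Proposition 2.**

(a) *For an online strategy of size $T$ there is a net of size polynomial in $T$ and $mM$ with the following property. Suppose that the net is quiescent, having received $g_j$ for $y_j=1$ and $v'_{ib}$ for $x_i=b$, in integer or infinite amounts. Then its output is the total that the strategy delivers on some sequence containing each pair $(i,b)$ exactly $\min(v'_{ib},M)$ times.*

(b) *For an offline strategy of size $T$ there is a net of size polynomial in $T$ and $\log M$ whose output after a sweep on input $v\in U$ is the total that the strategy delivers on $v$.*

*Proof.* Each input place that has a supply sends its amount to two places: a *store* with the same event, and a control place, its *stock*. The control part of the net reads the stocks and computes the operations. The rest of the net carries them out.

*Circuits.* Transitions among control places automatically satisfy the identity of Definition 6. We represent a Boolean wire by two control places, the correct one of which receives one unit. A gate has four transitions, one for each pair of input values. Each transition has its own pool, containing private copies of the two corresponding places. It sends to all copies of the appropriate place of the result. Thus a gate is silent until both inputs arrive, and then produces the correct value exactly once.

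Pairing a unit with a place that initially holds $2^{-T}$ yields $2^{-T}$. Sending an amount along two paths to the same place doubles it. Hence any number computed in binary, as a multiple of $2^{-T}$, can be deposited on a control place.

*Reading the input online.* Put the stock of $(i,b)$ in a pool with $M$ tokens, each holding one unit. For each token, add a transition that consumes the stock and that token and emits a *request*. Every firing has amount 0 or 1. At quiescence, exactly $\min(v'_{ib},M)$ requests for $(i,b)$ have been emitted.

We next put the requests in order. Round $k\ge1$ has a pool containing one token and a copy of each of the $mM$ possible requests. For each request, a transition consumes the token and that request. At most one of these transitions ever fires, and we say that it *selects* its request. It writes the selected pair on wires and sends a permit to every other request. A separate transition pairs a second copy of each request with its permit, and forwards the request to round $k+1$.

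If $q$ requests have been emitted, then at quiescence rounds $1,\dots,q$ have each selected a different one, and later rounds have selected none. The circuit for round $k$ reads the first $k$ selections. We pass each of its outputs through a gate that waits for selection $k$.

*Reading the input offline.* In a sweep, listing $\{a,b\}\to\{c\}$ before $\{a\}\to\{d\}$ computes $\min(a,b)$ and $(a-b)_+$. The top digit of an integer $a<2^{h+1}$ is $\beta=\min(1,(a-2^h+1)_+)$. Its negation is $(1-\beta)_+$, and the remainder is $(a-2^h\beta)_+$. Repeating this writes all digits of the stocks on wires.

*Carrying out the operations.* Pad every round to $T$ repetitions of the list of all possible operations, with each move listed in both directions. Unused operations get amount zero. The sequence of steps is now fixed in advance, and only the amounts vary.

For each step $t$ and each ledger event $p$, create a place $p^t$. Each of the following transitions has its own control place, its *key*.

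- A move $L\to R$ at step $t$ consumes its key and the places $p^t$, $p\in L$. It sends to the places $q^{t+1}$, $q\in R$, and to a control place that serves as a sink.
- A load consumes its key and a store, and sends to the corresponding place of step $t+1$.
- A delivery consumes its key and $X^t$, and sends to the output.
- For each $p$, a carrying transition consumes its key and $p^t$, and sends to $p^{t+1}$.

The places $p^t$ with $p\in L$ share a pool, which is allowed because their events are disjoint. Every key lies in the pool from which its transition consumes. These pools follow the control part, with the stores first and then the steps in order.

The control part deposits the amount of each operation on its key. On each carrying key, it deposits what the strategy leaves on $p$ after the withdrawal at that step. Keys of rounds without a selection receive nothing, except in round 0, whose amounts are constants.

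We claim that at quiescence every keyed transition has moved exactly what its key received. It cannot have moved more. Consider the pools in order, and suppose the claim holds for all earlier pools. Since the strategy is legal and respects its supplies, each non-key place of the current pool has received at least the sum of the keys of the transitions that consume it. If one transition had moved less than its key, all of its input places would therefore be positive. This contradicts quiescence. The claim follows, and the output is the total delivered. ∎

## 5. From Linear Programs to Legal Cost Moves

It remains to find good strategies. We write vectors $a$ indexed by the events of a ledger, with *value* $a(x)=\sum_pa_p\,p(x)$. Let $e$ be the unit vector of the event $X$, and let $\|\cdot\|$ be the $\ell_1$ norm.

Applying the moves with signed amounts $\varphi$, legally or not, adds a vector $A\varphi$ of value zero. The matrix $A$ has entries in $\{0,\pm1\}$.

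Once a ledger is built, we always give each event $p$ other than $X$ a complement $\bar p$ and the move $\{X\}\to\{p,\bar p\}$. These moves can pay for negative entries:
$$\text{for every } a \text{ there is } \varphi \text{ with } \|\varphi\|\le\|a\| \text{ and } a+A\varphi\ge-\|a\|\,e. \tag{1}$$

### 5.1 Certificates of small norm

We first derive a single inequality, using binary adders.

**Lemma 1.** *Let $a$ have nonnegative value on $X$. Suppose that its entries are multiples of $2^{-\ell}$, that at most $t$ of them are nonzero, and that $\|a\|\le t+1$. After adding $\operatorname{poly}(t,\ell)$ events and moves, there is $\varphi$ with $a+A\varphi\ge0$ and $\|\varphi\|\le\operatorname{poly}(t,\ell)$.*

*Proof.* Let $2^g$ be the least power of two above $t+1$. Add events for the binary digits of $a(x)$. Their weights form a nonnegative vector $h$ with the same value as $a$. Writing $a=a^+-a^-$, the nonnegative vectors $a^+$ and $a^-+h$ have the same value, which is below $2^g$. It suffices to transform one into the other.

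Write either vector as a sum of terms $2^jp$. Process the levels $j=-\ell,\dots,g-1$ in order. While a level has two terms $2^jp$ and $2^jq$, replace them by $2^j(p\triangle q)$ and $2^{j+1}(p\cap q)$. This uses new events and three moves of amount $2^j$:
$$\{p\}\to\{p\cap q,\ p\setminus q\},\qquad \{q\}\to\{p\cap q,\ q\setminus p\},\qquad \{p\setminus q,\ q\setminus p\}\to\{p\triangle q\}.$$
The total number of terms is unchanged, and the number at level $j$ drops. So there are polynomially many replacements.

At the end, the terms at level $g$ have empty events. Each lower level has at most one term, whose event must be the set where that digit of the value is 1. The two results therefore agree up to names and empty events. Moves $\{p\}\to\{q\}$ and $\{p\}\to\varnothing$ connect them. ∎

The next lemma handles a whole linear program, even one with real coefficients.

**Lemma 2.** *Let $p_1,\dots,p_t$ be events, among them $X$. Let $V_1,\dots,V_r$ be nonnegative functions on $X$, and let $0<\eta<1$. There are a ledger extending these events and an integer $K$, with the size of the ledger and $K$ polynomial in $t$, $r$ and $\log(1/\eta)$, that have the following property. If $a$ is supported on $p_1,\dots,p_t$ and its value is a nonnegative combination of the $V_k$, then some $\varphi$ satisfies*
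$$a+A\varphi\ge-\eta\|a\|\,e,\qquad\|\varphi\|\le K\|a\|.$$

*Proof.* Discard the zero functions and scale each $V_k$ to have maximum 1. Put $d=t+r$. Let $Z\subseteq\mathbb R^d$ be the space of linear relations among $p_1,\dots,p_t,V_1,\dots,V_r$ on $X$, and fix an orthonormal basis $\xi^1,\xi^2,\dots$ of $Z$. Choose $\ell=O(\log(d/\eta))$ such that $\zeta=d(\ell+2)2^{-\ell}$ is at most $\eta/d$.

Round each $V_k$ down to multiples of $2^{-\ell}$, and add events for its digits. Their weights form a nonnegative vector $\hat V_k$. For $\xi\in\mathbb R^d$, let $\Psi(\xi)$ be the vector with entry $\xi_i$ on $p_i$, plus $\sum_k\xi_{t+k}\hat V_k$.

Consider $b=\pm\Psi(\xi^j)$. It has at most $d(\ell+1)$ nonzero entries, all in $[-1,1]$, and its value is at least $-d2^{-\ell}$. Round its entries up to multiples of $2^{-\ell}$ and add $d2^{-\ell}e$. The result $\hat b$ has nonnegative value, and $\|b-\hat b\|\le\zeta$. Apply Lemma 1 to $\hat b$ and (1) to $b-\hat b$. This gives $\varphi_b$ of polynomial norm with
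$$b+A\varphi_b\ge-\zeta e. \tag{2}$$
We do this for each of the at most $2d$ vectors $b$. The ledger is now fixed.

Let $a$ be as in the statement. By scaling, assume $\|a\|=1$, and write its value as $\sum_k\mu_kV_k$ with $\mu\ge0$. This value is at most 1 and each $V_k$ attains 1, so $\mu_k\le1$. The vector $\xi=(a,-\mu)$ lies in $Z$ and has Euclidean norm at most $\sqrt d$. Hence $\xi=\sum_j\alpha_j\xi^j$ with $\sum_j|\alpha_j|\le d$.

Sum the inequalities (2) with the signs of the $\alpha_j$ and the weights $|\alpha_j|$. We obtain $\Psi(\xi)+A\varphi\ge-\eta e$ with $\|\varphi\|$ polynomial. Finally, $a=\Psi(\xi)+\sum_k\mu_k\hat V_k\ge\Psi(\xi)$. ∎

### 5.2 Making the moves legal

The moves of Lemma 2 may pass through negative amounts. An exponentially small reserve on $X$ is enough to avoid this.

**Lemma 3.** *Let $\lambda\ge0$, $\beta,\tau>0$ and $G\ge1$. Suppose that $\lambda+A\varphi\ge\beta e$ and $\|\varphi\|\le G\beta$. Then $\lambda+\tau e$ can be transformed into $\lambda+A\varphi+\tau e$ in $O(G\log(2+\beta/\tau))$ phases, each with a number of legal moves linear in the size of the ledger. For dyadic data, the amounts are dyadic and can be computed in time polynomial in $G$ and the length of the data.*

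*Proof.* We first describe a phase. Suppose that $\mu\ge0$ and $\mu+A\psi\ge0$, and that in addition to $\mu$ we hold a reserve of at least $2\|\psi\|$ on $X$. Let $d_p$ be the total that $\psi$ withdraws from $p$, so that $\sum_pd_p\le2\|\psi\|$. For each $p\ne X$, move $d_p$ from the reserve to $\{p,\bar p\}$. Every event now holds enough for all its withdrawals, so we can apply $\psi$ in any order. We then reverse the initial moves, which is legal because $\mu+A\psi\ge0$. The reserve is restored.

For $0\le\kappa\le1$, put
$$\mu(\kappa)=(1-\kappa)\lambda+\kappa(\lambda+A\varphi-\beta e)\ge0.$$
After applying $\kappa\varphi$, the state is $\mu(\kappa)$ plus a reserve $\tau+\kappa\beta$. A phase can apply $\Delta\varphi$ whenever $\Delta\le1-\kappa$ and $2\Delta G\beta\le\tau+\kappa\beta$.

Take the largest power of two that satisfies the second inequality, or $1-\kappa$ if that is smaller. Every phase but the last multiplies the reserve by at least $1+1/(4G)$, and the reserve never exceeds $\tau+\beta$. This bounds the number of phases. The fractions $\kappa$ are sums of powers of two no smaller than $\tau/(4G\beta)$, apart from the final value 1, so they have polynomially many digits. ∎

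The monotone circuit provides the reserve. For $v\in U$, let $\lambda(v)$ be the state with $v_{ib}$ on $x_i=b$ and $g_j$ on $y_j=1$. Its value is $f+v$, and $\|\lambda(v)\|\le(m+4)M$.

**Lemma 4.** *Let $C$ be a monotone circuit with $q$ gates that rejects $\operatorname{supp}u$ whenever $\operatorname{opt}(u)=0$. After adding $O(q+1)$ events and moves, the following holds. If $C$ accepts $\operatorname{supp}v$, then $O(q+1)$ legal moves from $\lambda(v)$, computable in polynomial time, put $2^{-q-1}$ on $X$.*

*Proof.* For $x\in X$, let $u^x$ be 0 on the pairs $(i,x_i)$ and 1 elsewhere. Give each node of $C$ the event consisting of those $x$ for which the node is false on $u^x$. The input $(i,b)$ gets the event $x_i=b$, and the constant 1 gets the empty event. An OR gate gets the intersection of its operands' events, and an AND gate gets their union. We may assume that the two operands of each gate are distinct.

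If $f(x)=0$, then $C$ rejects $u^x$. So $X$ is the union of the output event and the event $y_0=1$. Treat $X$ as a final AND gate, with $y_0=1$ as a true input, and number the gates $1,\dots,q+1$ in topological order.

Every input that is true on $\operatorname{supp}v$ holds at least one unit. The constant 1 obtains a unit by a move $\varnothing\to\{p\}$. We put $2^{-t}$ on each true gate $t$ in turn. For an OR gate with operands $p,p'$, where $p$ is true, use $\{p\}\to\{p\cap p',\ p\setminus p'\}$. For an AND gate, use
$$\{p'\}\to\{p\cap p',\ p'\setminus p\}\quad\text{and then}\quad\{p,\ p'\setminus p\}\to\{p\cup p'\}.$$
Later gates withdraw less than $2^{-t}$ in total from gate $t$, and less than 1 from an input. So all moves are legal. ∎

### 5.3 Proofs of the main theorems

We may assume that $\delta$ is a power of two. Let $V_1,\dots,V_r$ witness $\operatorname{lp}(B)$, and let the circuit $C$, with $q$ gates, witness $\operatorname{mon}(B)$. Let $\theta$ be the largest power of two that is at most $\delta/(4M)$, and put $\tau=\theta2^{-q-1}$.

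*Proof of Theorem 2.* Put $H=(m+5)M$. Apply Lemma 2 to $X$ and the input events, with $\eta=\delta/(8H)$, and add the events and moves of Lemma 4. For $v\in U$, consider the linear program
$$\max\{\beta:\ \lambda(v)+A\varphi\ge\beta e,\ \ \|\varphi\|\le KH\}.$$
Its value is at least $B(v)-\delta/8$. If $B(v)\le0$, take $\varphi=0$. Otherwise, apply Lemma 2 to $\lambda(v)-B(v)e$, which has norm at most $H$.

The program has integer data and can be solved in polynomial time. Round its solution to a sufficiently fine dyadic grid, and repair the resulting negative entries by (1). In polynomial time we obtain dyadic $\varphi(v)$ and $\beta(v)$ with
$$\lambda(v)+A\varphi(v)\ge\beta(v)e,\qquad\|\varphi(v)\|\le KH+1,\qquad\beta(v)\ge B(v)-\delta/4.$$

We now describe an online strategy. Let $v$ count the pairs given so far. The strategy always loads its whole supply. It does nothing else until $C$ accepts $\operatorname{supp}v$, and until then $B(v)\le0$. In the first round in which $C$ accepts, it uses $\theta\lambda(v)$ to create the reserve $\tau$, by Lemma 4 scaled by $\theta$.

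From then on, it keeps a pair $(\varphi,\beta)$, initially $(0,0)$, with two properties. The total delivered is $\beta$. The state is at least $\mu+\tau e$, where
$$\mu=(1-\theta)\lambda(v)+A\varphi-\beta e\ge0.$$
Loading a new unit preserves both properties.

In that round and each later one, it computes $(\varphi',\beta')=(1-\theta)(\varphi(v),\beta(v))$. Since $B\le M$, we have $\beta'\ge B(v)-\delta/2$. If $\beta'<\beta+\delta/4$, it does nothing further. Otherwise,
$$\mu+A(\varphi'-\varphi)\ge(\beta'-\beta)e,\qquad\|\varphi'-\varphi\|\le G(\beta'-\beta),$$
where $G=8(KH+1)/\delta$. The strategy then applies $\varphi'-\varphi$ by Lemma 3, delivers $\beta'-\beta$, and replaces $(\varphi,\beta)$ by $(\varphi',\beta')$.

After every round, it has delivered at least $B(v)-\delta$. Its size is polynomial in the stated parameters, because $G$ and $\log(H/\tau)$ are.

Apply Propositions 2(a) and 1, and consider a fixpoint of a run. If a domain has been emptied, then $W_\varnothing=\infty$. Otherwise, put $v_{ib}=\min(u_{ib}-c_i,M)$. Both outputs are at least $B(v)-\delta$, and $\min(u_{ib},M)\le v_{ib}+c_i$. By Definition 4,
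$$W_\varnothing\ge\sum_ic_i+B(v)-\delta\ge B(\min(u,M))-\delta.\qquad∎$$

**Remark.** In this decomposition all binary tables stay hard, so also enforcing AC* could only delete values. Within the net, deleting $x_i=b$ affects only its input place, the transition leaving that place, and its store and stock. Every transition consuming a store or stock also consumes a finite token or key, so the deletion goes no further. No deletion travels back from the checkers, whose *off* values survive. The theorem therefore also holds for the FDAC* algorithm of [15], again without pruning against an upper bound.

*Proof of Theorem 3.* We must make $G$ independent of $M$, apart from logarithms. To do so, we use only costs of the same order as the optimum.

Apply Lemma 2 with $\eta=\delta/(8(2m+5)M)$ to the following functions, for all $s=2^h$ with $0\le h\le\lceil\log M\rceil$:
$$V_k\cdot[f\le s],\qquad[f>s],\qquad[f>s]\cdot[x_i=b].$$
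Add the events and moves of Lemma 4.

Let $v\in U$ have $o=\operatorname{opt}(v)\ge1$. Let $s=2^h$ be the least power of two with $s\ge o$, and put $v'=\min(v,s)$. A tuple that uses a truncated entry still costs at least $s$, so $\operatorname{opt}(v')=o$.

Let $\lambda'\le\lambda(v)$ consist of $v'$ and the digits of $f_0,\dots,f_h$, and put $a=\lambda'-(o-\varepsilon)e$. Where $f\le s$, the value of $a$ is $f+v'-B(v')$. Where $f>s$, it is $(s-o+\varepsilon)+v'$. So it is a nonnegative combination of the functions above. Also,
$$\|a\|\le(m+2)s+o\le(2m+5)\,o.$$

By Lemma 2, there is $\varphi$ with $\|\varphi\|\le K(2m+5)o$ and $\lambda(v)+A\varphi\ge(o-\varepsilon-\delta/8)e$. Note that $o-\varepsilon-\delta/4\ge o/3$. Hence, with $G_0=3K(2m+5)$, the program
$$\max\{\beta:\ \lambda(v)+A\varphi\ge\beta e,\ \ \|\varphi\|\le G_0\beta\}$$
has value at least $B(v)-\delta/8$. Solving and rounding it as before gives dyadic $\varphi$ and $\beta$ with $\lambda(v)+A\varphi\ge\beta e$, $\beta\ge B(v)-\delta/4\ge1/3$ and $\|\varphi\|=O(G_0\beta)$.

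The offline strategy evaluates $C$, which accepts exactly when $\operatorname{opt}(v)\ge1$. If $C$ rejects, it stops. Otherwise, it loads its supply and creates the reserve from $\theta\lambda(v)$. It then applies $(1-\theta)\varphi$ by Lemma 3 and delivers $(1-\theta)\beta\ge B(v)-\delta$.

Both $G_0$ and $\log(\beta/\tau)$ are polynomial in the stated parameters. Propositions 2(b) and 1, together with Definition 4, finish the proof as before. ∎

## 6. Consequences for Global Cost Functions

The monotone circuit was used only to obtain a reserve. A constant added to $f$ provides one directly.

**Corollary 2.** *Let $B$ be any target for $f$, and let $0<\delta\le1$. Then $f+1$, with cap $M+1$, has a binary decomposition of size polynomial in $|f|$, $M$, $1/\delta$ and $\operatorname{lp}(B)$ such that, at every fixpoint of every run,*
$$W_\varnothing\ge1+B(\min(u,M))-\delta.$$

*Proof.* The function $B'(u)=1+B(\min(u,M))$ is a target for $f+1$. Adding the $m$ indicators $[x_i=b]$ to the $V_k$ shows that $\operatorname{lp}(B')\le\operatorname{lp}(B)+m$. The minimum of $f+1$ is never zero, so the constant circuit 1 witnesses $\operatorname{mon}(B')=0$. Apply Theorem 2. ∎

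In particular, let $f$ be the capped total cost of a whole network of integer tables, and let $Q$ be its local polytope. Then $B_Q$ is the OSAC bound [7], capped at $M$ and with $M$ treated as an ordinary cost. For polynomial $M$, DAC on a polynomial reformulation of $f+1$ maintains this bound plus 1, within any inverse polynomial error.

The same applies to several overlapping global cost functions given by linear programs, where $Q$ joins these programs. One variable order then serves all of them. This avoids the conflict between orders discussed in [1], at the price of decomposing the functions together.

The next two examples show that neither condition of the characterization can be dropped.

**Example 1 (Soft AllDifferent).** Take $n$ variables with $n$ common values and $M=n$. Let $f(x)$ be $n$ minus the number of distinct values in $x$ [16].

Minimizing $\sum_bt_b+u\cdot\chi$ subject to $t_b\ge\sum_i\chi_{ib}-1$, $t_b\ge0$ and the usual constraints on $\chi$ is a minimum-cost flow problem. Hence $\operatorname{lp}(\operatorname{opt})=O(n^2)$.

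On the other hand, $\operatorname{opt}(u)>0$ exactly when $\operatorname{supp}u$ meets every perfect matching of $K_{n,n}$. This is the dual of the bipartite perfect matching function, which needs monotone circuits of size $2^{n^{1/3-o(1)}}$ [5].

By Theorem 1, every decomposition of $f$ on which EPTs can always produce the exact rounded bound has size $2^{n^{1/3-o(1)}}$. By Corollary 2, $f+1$ has a polynomial decomposition on which DAC maintains the exact rounded bound.

**Example 2 (Perfect matchings).** Let $n$ be even, and let $x_i$ name the partner of vertex $i$ in $K_n$. Let $f$ be 0 on perfect matchings and $M=2$ elsewhere. This function can be minimized in polynomial time under any unary costs [9], so it is tractable projection-safe in the sense of [1].

For an odd vertex set $Y$, put $u_{ib}=1$ when $i\in Y$ and $b\notin Y$, and $u_{ib}=0$ otherwise. Then $u(x)$ counts the edges of $x$ leaving $Y$, and $\operatorname{opt}(u)=1$. For fixed $0<\varepsilon<1$, the matrix with entries $u(x)-1+\varepsilon$ has nonnegative rank $2^{\Omega(n)}$, by the extension in [4, Theorem 3.1] of Rothvoss's theorem [20].

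So even for $f+1$, where the monotone condition is trivial, reaching $\operatorname{opt}-\varepsilon$ requires exponential size.

## 7. Relation with DAG-filterability and Berge-acyclicity

The DAG-filters used in [1] have unary or constant functions at their leaves. Each internal vertex either takes the minimum of children with identical scopes, or the capped sum $\oplus$ of children with disjoint scopes. We call these *$(\min,\oplus)$-filters*, and do not treat other aggregators. The next result gives necessary conditions for their existence. Its first half is the classical passage from dynamic to linear programs [17].

**Proposition 3.** *If $f$ has a $(\min,\oplus)$-filter with $s$ vertices and edges, then $\operatorname{lp}(\operatorname{opt})$ and $\operatorname{mon}(\operatorname{opt})$ are $O(sm)$.*

*Proof.* Add $u$ to the unary leaves, and compute the minimum $\nu_\omega$ of each vertex $\omega$ from the bottom up, using uncapped addition. For each $x\in X$, fix a derivation tree of cost $f(x)$. It keeps one child of each $\min$ vertex and all children of each sum, so every variable occurs in exactly one of its leaves.

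By telescoping, $f(x)+u(x)-\nu_{\rm root}$ is a sum of nonnegative terms. There is a term $\nu_{\omega'}-\nu_\omega$ for each kept edge from a $\min$ vertex $\omega$ to a child $\omega'$. There is a term $\omega(x_i)+u_{i,x_i}-\nu_\omega$ for each kept unary leaf $\omega$. Moreover, $\nu_{\rm root}\ge\operatorname{opt}(u)$. So the functions that count the uses of each edge and of each leaf value, together with the constant 1, witness $\operatorname{lp}(\operatorname{opt})$.

To decide whether $\nu_{\rm root}>0$, replace $\min$ by AND and $\oplus$ by OR. A unary leaf becomes the AND of the inputs for its zero-cost values, and a constant leaf becomes a constant. ∎

By Theorem 3, every function with polynomial $(\min,\oplus)$-filters has a polynomial decomposition on which one sweep is exact after rounding. This includes the grammar cost function of [1]. The converse fails.

**Example 3 (Arborescences).** Let $x_i\in\{0,\dots,n\}\setminus\{i\}$ be the parent of vertex $i$. Let $f$ be 0 when these pointers form a tree rooted at 0, and $M=n$ otherwise.

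The multicommodity flow formulation [21] is an exact linear program of polynomial size. Also, $\operatorname{opt}(u)>0$ exactly when removing $\operatorname{supp}u$ disconnects some vertex from the root, and this has polynomial monotone circuits. So a polynomial decomposition maintains $\operatorname{opt}-1/2$.

A $(\min,\oplus)$-filter for $f$, restricted to the zero-cost entries of its leaves, would give a $(\min,+)$ circuit for minimum-weight arborescences. Such circuits have size $2^{\Omega(n)}$ [13], even when multiplication by positive scalars is allowed [12].

Finally, the procedure that [1] gives for T-DAC differs from Definition 2. It processes the tables in the order of their last variables, in our orientation. Each table absorbs *all* unary costs of its variables and then projects onto its last variable. For this procedure, Berge-acyclicity is essentially necessary.

**Proposition 4.** *Suppose that this procedure on a decomposition $N$, followed by node consistency, gives $\lceil W_\varnothing\rceil\ge\operatorname{opt}(u)$ for every $u\in U$. Then there is a Berge-acyclic network of size polynomial in $|N|$ whose minimum $F(x)$ over the extra variables satisfies $f=\min(M,\lceil F\rceil)$. If $N$ has integer costs, this network is a decomposition of $f$.*

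*Proof.* Consider a variable $z$. The tables whose last variable is $z$ are processed before all other tables containing $z$. The first of these other tables absorbs all finite unary costs of $z$, and the remaining ones absorb none. In each of the remaining ones, replace $z$ by a fresh variable. Its domain consists of the values of $z$ not yet deleted at that point, which do not depend on the finite vector $u$. Call the result $N'$.

In the incidence graph of $N'$, direct each table to its last variable, and each variable to the table that absorbs its costs. This directs every edge, creates no directed cycle, and gives every vertex at most one outgoing edge. So $N'$ is Berge-acyclic. The procedure on $N+u$ is dynamic programming on $N'+u$, and it returns the minimum of $N'+u$.

Since $N'$ is a relaxation of $N$, we have $F(x)\le f(x)$ on $X$. For any $x$, let $u$ be 0 on the values of $x$ and $M$ elsewhere. Then $\lceil F(x)\rceil\ge\lceil W_\varnothing\rceil\ge\operatorname{opt}(u)=f(x)$. ∎

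In Example 3, the zeros of $F$ would be exactly the arborescences, so dynamic programming on $N'$ would again give a $(\min,+)$ circuit for them. Extending only the cost that is needed thus makes an exponential difference in expressive power.

## 8. Conclusion

For polynomial-time cost functions with polynomially bounded costs, and up to a small additive error, the target bounds that DAC can maintain on polynomial decompositions are those with a compact linear program and a small monotone test for positivity. An offset of 1 removes the test. For bounds that are exact after rounding, a single sweep obeys the same characterization with costs in binary.

These are results about expressive power. Our networks contain a circuit that solves linear programs, and we have not implemented them. They use rational costs, accept updates only at fixpoints, and assume that extra variables are not pruned against an upper bound. They guarantee the lower bound, but not the filtering of the original domains.

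Two questions remain open. One is whether a bound can be maintained throughout search with size polynomial in $\log M$. The other is whether flow-based cost functions, after an offset, have decompositions of this kind that are small enough to use in a solver.
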